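\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{\bf Multi-Diffusive Clustering and its Limiting Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The large-sample limit is determined for the multi-diffusive operator of dynamical clustering, which superposes one near-neighbor network for each of $N$ features, here with distances measured by rank. The limit is a non-local diffusion with memory. Its slow modes undergo a sharp transition: for $N$ equally weighted nearest-neighbor chains, an informative mode exists exactly when a multivariate maximal correlation exceeds $(1+\sqrt{2N-1})/2$. In particular, three features of pure noise mask two features that each separate the classes perfectly. These results follow from a version of Friedman's theorem for dependent permutations. For any distribution with bounded copula density, the cyclic permutations that sort the coordinates of a sample converge strongly to an explicit representation of the free group, and the outlying eigenvalues of every self-adjoint polynomial in them converge with their multiplicities.
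\end{abstract}

\section{Introduction}

Graph-based clustering requires a notion of neighborhood, which is hard to come by when the observations have many features. Milewski and Tabak \cite{MT} propose to build a separate network for each feature and to let soft assignments $P_k$ to $K$ classes diffuse along all the networks at once:
$$\frac{dP_k}{dt}=\left(\frac{P_k/Z_k}{\sum_h P_h^2/Z_h}-1\right)P_k+\nu\,DP_k .$$
Here $Z_k$ is the mean of $P_k$ and $D$ is a weighted sum of graph Laplacians. They observe that accuracy improves as features are added, and they derive formally the large-sample limit
\begin{equation}\label{D0}
D_0=\sum_l a_l(E_l-I),\qquad E_l\varphi=\mathbb E[\varphi\,|\,x_l],
\end{equation}
where $a_l$ is the total rate of the $l$-th network.

Near the uninformative state $P_k=1/K$, the linearized reaction is the identity on perturbations of mean zero. A non-constant mode of $D$ with eigenvalue $-\theta$ therefore grows at the rate $1-\nu\theta$, and the slowest modes of $D$ are the most amplified, whatever the diffusivity. This article asks what these modes converge to. Does superposing one network per feature preserve the cluster structure that $D_0$ displays?

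We answer this question under the following assumptions:
\begin{enumerate}
\item The samples $x^1,\dots,x^m\in\mathbb R^N$, with $N\ge2$ fixed, are independent with law $\rho$. The marginals $\rho^l$ have no atoms, and $\rho\le C_\rho\prod_l\rho^l$ for a constant $C_\rho$. Every finite mixture of product distributions satisfies this bound, with $C_\rho=\sum_k p_k^{1-N}$ for mixing weights $p_k$. This includes the medical example of \cite{MT}.
\item The distance along each feature is the difference of ranks, with the ranking closed into a cycle. Samples that are $j\le n$ places apart along feature $l$ are joined with a fixed weight $c_{l,j}\ge0$, where $c_{l,1}>0$. For this distance, the weights of \cite{MT} are proportional to $1/(j^2+\mathrm{const})$.
\end{enumerate}
As $m\to\infty$, the diffusion $\dot u=Du$ turns out to converge weakly to
\begin{equation}\label{memory}
\frac{\partial u}{\partial t}=\sum_l (E_l-I)\left[a_l\,u(t)-\int_0^t k_l(t-s)\,u(s)\,ds\right],
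\end{equation}
with positive kernels $k_l$ that do not depend on $\rho$. The spectrum of $D$ consists of a bulk, also independent of $\rho$, and of outliers that we locate exactly. When the dependence among the features is weak relative to their number, the only slow outlier is the constant mode, and the next modes are uncorrelated with every function of the data. Section \ref{sec:limit} states the results, section \ref{sec:ex} works out examples and section \ref{sec:proofs} contains the proofs.

For independent features the networks are independent random cycles. The absence of nontrivial outliers is then Friedman's theorem \cite{Fr}, which Bordenave and Collins \cite{BC} extended to all polynomials in independent uniform permutations. The case $N=2$ underlies Steinerberger's test of randomness \cite{St,KL}. That a single step along a ranking acts as $E_l$ is the mechanism of Chatterjee's correlation coefficient \cite{Ch}. The transition found here is of the type discovered in \cite{BBP}, and Kawamoto and Kabashima \cite{KK} predicted a similar one for two-block regular graphs by the replica method.

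The closest rigorous result is the recent \cite{DRBM}. It treats random permutations of vertices with finitely many colors and prescribed numbers of edges between colors, and proves that the norms of polynomials converge to those in the sum of the regular representation and a Koopman representation. Our lemma \ref{typed} is a relative of that result, and like it uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}. We go further in two ways. First, the colors $x^i$ form a continuum. Rounding them rewires a positive fraction of the edges, a change that is not small in operator norm, and lemma \ref{small} provides the stability needed to undo it. Second, we obtain the multiplicity of every outlier and the overlaps of the eigenvectors with the data, including at the critical point.

\section{The limit of one network per feature}\label{sec:limit}

We first write $D$ as a polynomial in permutations, which shows what (\ref{D0}) leaves out. We then enlarge the state space so as to restore it, and finally eliminate the added variables. Since only ranks matter, we assume that $\rho$ is a density on $[0,1]^N$ with uniform marginals, bounded by $C_\rho$. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one.

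\subsection{Sorting permutations}

Let $F$ be the free group with generators $g_1,\dots,g_N$ and identity $e$. Write $i\cdot g_l$ for the index of the sample that follows $x^i$ along feature $l$, the largest being followed by the smallest. A reduced word $w$, read from left to right, defines a path from $i$ to an index $i\cdot w$. Then
$$(U(w)\varphi)(i)=\varphi(i\cdot w)$$
is a unitary representation of $F$, which extends linearly to the finite sums $X=\sum_w X(w)\,w\in\mathbb C[F]$. The multi-diffusive operator is
$$D=U(A)-a,\qquad A=\sum_l A_l,\qquad A_l=\sum_{j=1}^n c_{l,j}\,(g_l^j+g_l^{-j}),$$
with $a_l=2\sum_jc_{l,j}$ and $a=\sum_la_l$. We identify a function of $x$ with its values on the sample, and write $\langle\cdot,\cdot\rangle_m$ for the inner product of the empirical measure.

The successor of a sample along feature $l$ has nearly the same $x_l$, while its other coordinates look freshly drawn given $x_l$. This suggests replacing $U(g_l^{\pm1})$ by $E_l$, which gives (\ref{D0}). However, $U(g_l)U(g_l^{-1})=I$ whereas $E_lE_l=E_l$: a walker who steps back recovers the coordinates that it had seemed to forget.

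\subsection{The limiting representation}

Let $\lambda(g)\delta_w=\delta_{gw}$ be the regular representation on $\ell^2(F)$. Let $\lambda^\circ(g_l)$ agree with $\lambda(g_l)$ on basis vectors, except that it fixes $\delta_e$ and sends $\delta_{g_l^{-1}}$ to $\delta_{g_l}$. On $L^2(\rho)\otimes\ell^2(F)$, define a unitary representation by
\begin{equation}\label{pi}
\pi(g_l)=(I-E_l)\otimes\lambda(g_l)+E_l\otimes\lambda^\circ(g_l).
\end{equation}
A function of the data is placed at the root $\delta_e$. Its part that depends only on $x_l$ stays there under $g_l$, and the rest is stored in the tree, from which it can be retrieved. The modification $\lambda^\circ$ is a device from the $K$-theory of free groups \cite{PV}, and (\ref{pi}) is a concrete form of a free product dilation in the sense of Bo\.zejko \cite{Bo}.

For self-adjoint $X\in\mathbb C[F]$, let $\Sigma_X$ be the spectrum of $\lambda(X)$. Write $\#_J$ for the rank of the spectral projection of an operator onto an interval $J$.

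\begin{theorem}\label{main}
As $m\to\infty$, the following hold.
\begin{enumerate}
\item For $\varphi,\psi\in L^2(\rho)$ and $X\in\mathbb C[F]$,
$$\langle\varphi,U(X)\psi\rangle_m\to\langle\varphi\otimes\delta_e,\pi(X)\,\psi\otimes\delta_e\rangle,\qquad \tfrac1m\Tr U(X)\to X(e).$$
\item Let $X$ be self-adjoint and let $J$ be a compact interval disjoint from $\Sigma_X$. Then $\#_J\pi(X)<\infty$. If the endpoints of $J$ are not eigenvalues of $\pi(X)$, then w.h.p.
$$\#_JU(X)=\#_J\pi(X).$$
\end{enumerate}
\end{theorem}

The spectral measure of $\lambda(X)$ at $\delta_e$ has support $\Sigma_X$, so by the first part the eigenvalues of $U(X)$ fill $\Sigma_X$. The second part accounts for all the others. In particular the convergence is strong: for every $X$, the norm of $U(X)$ on the complement of the constants tends to the norm of $\pi(X)$ on the complement of $1\otimes\delta_e$.

\subsection{Memory and slow modes}

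Let $r=\|\lambda(A)\|$. By Kesten's theorem \cite{Ke}, $r=\max\Sigma_A<a$. Let $B_l$ be the set of reduced words ending in $g_l^{\pm1}$, let $A^{(l)}$ be the compression of $\lambda(A)$ to $\ell^2(B_l)$, and put $v_l=\lambda(A_l)\delta_e$. Define
$$k_l(t)=\langle v_l,e^{t(A^{(l)}-a)}v_l\rangle,\qquad \kappa_l(z)=\langle v_l,(z-A^{(l)})^{-1}v_l\rangle ,$$
and, for real $z$ with $|z|>r$, the operator on $L^2(\rho)$
\begin{equation}\label{M}
M(z)=z-\sum_l\big[a_lE_l+\kappa_l(z)(I-E_l)\big].
\end{equation}
List the numbers $z>r$, each repeated $\dim\ker M(z)$ times, as $a=z_1\ge z_2\ge\cdots$, and set $z_j=r$ once the list is exhausted. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $D+a$, with orthonormal eigenvectors $\xi_1=1,\xi_2,\dots$ Thus $\xi_2$ is the Fiedler vector.

\begin{theorem}\label{modes}
Let $\varphi,\psi\in L^2(\rho)$.
\begin{enumerate}
\item $\langle\varphi,e^{tD}\psi\rangle_m\to\langle\varphi,u(t)\rangle$, where $u$ solves (\ref{memory}) with $u(0)=\psi$.
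\item $\zeta_j\to z_j$ for each fixed $j$.
\item If $z>r$ and $\{\varphi_i\}$ is a basis of $\ker M(z)$, orthonormal for $\langle\cdot,M'(z)\,\cdot\rangle$, then
$$\sum_{j:\,z_j=z}|\langle\psi,\xi_j\rangle_m|^2\to\sum_i|\langle\psi,\varphi_i\rangle|^2 .$$
\item If $z_j=r$, then $\langle\psi,\xi_j\rangle_m\to0$.
\end{enumerate}
\end{theorem}

The solution of (\ref{memory}) has $\dot u(0)=D_0\psi$, so (\ref{D0}) correctly describes one application of $D$. On the other hand,
$$\ddot u(0)=D_0^2\psi+\sum_l\|v_l\|^2(I-E_l)\psi ,$$
so the limiting evolution is not a semigroup.

\section{Examples: time series and irrelevant features}\label{sec:ex}

When all networks carry the same weights, the data enter $M(z)$ only through $S=\sum_lE_l$. The top of the spectrum of $S$ on functions of mean zero is
$$\sigma=\sup_{u_1,\dots,u_N}\frac{\Var\sum_lu_l(x_l)}{\sum_l\Var u_l(x_l)}\in[1,N].$$
It is an eigenvalue whenever $\sigma>1$, because the products $E_lE_h$, $l\ne h$, are Hilbert--Schmidt.

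\subsection{Nearest neighbors}

\begin{corollary}\label{nn}
Let $n=1$ and $c_{l,1}=1$, and put $q=2N-1$, $\mu=2\sigma-1$. If $\mu\le\sqrt q$, then $\zeta_2\to2\sqrt q$ and $\langle\psi,\xi_2\rangle_m\to0$ for every $\psi\in L^2(\rho)$. If $\mu>\sqrt q$, then $\zeta_2\to\mu+q/\mu$. If in the latter case $\sigma<N$ is simple, with unit eigenfunction $\varphi$, then
$$|\langle\psi,\xi_2\rangle_m|^2\to\frac{\mu^2-q}{\mu(\mu-1)}\,|\langle\psi,\varphi\rangle|^2 .$$
\end{corollary}

\begin{proof}
Here $r=2\sqrt q$. Write $z=\beta+q/\beta$ with $|\beta|>\sqrt q$. Each $B_l$ consists of two rooted $q$-ary trees, whose Green's function at the root solves $G=1/(z-qG)$ and equals $1/\beta$. Hence $\kappa_l=2/\beta$ and
$$M(z)=(1-1/\beta)(\beta+1-2S).$$
On the kernel of $M(z)$ we have $M'(z)=(1-1/\beta)/(1-q/\beta^2)$. Now apply theorem \ref{modes}.
\end{proof}

Above the threshold, the limiting spectral gap of $D$ is $1-1/\mu$ times that of $D_0$. Below it, the gap is the same as for independent features.

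\subsection{Time series}

For $N=2$, $\sigma-1$ is the maximal correlation of the two features, and the threshold is
$$\sigma-1=\frac{\sqrt3-1}{2}\approx0.366 .$$
Take the first feature to be a random observation time and the second an observation whose law depends on that time. The two networks are then of the kind used in \cite{MT} to detect regime changes, and their union is the graph of \cite{St}. Since $S\ge0$, the formula for $M(z)$ also excludes outliers below $-r$. So the test of \cite{St}, which rejects when a nontrivial eigenvalue exceeds $2\sqrt3$ in modulus by a small fixed margin, can detect the dependence on time exactly when its maximal correlation is above $(\sqrt3-1)/2$.

\subsection{Two latent classes}

Let the label $y$ take two values, with mean zero and variance one, and let the features be independent given $y$. Put $y_l=\mathbb E[y|x_l]$. Suppose that $s\ge2$ features have $\Var y_l=\chi\in(0,1]$ and that the other $N-s$ are independent of $y$. For $h\ne l$ and $u(x_h)$ of mean zero, $E_lu=\langle y_h,u\rangle y_l$. It follows that $\sigma=1+(s-1)\chi$, with the simple eigenfunction $\sum_ly_l$ among functions of mean zero. Its squared correlation with $y$ is $s\chi/\sigma$.

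Given the features, the residuals $y^i-\mathbb E[y|x^i]$ are independent and centered, so their inner product with $\xi_2$ has variance $O(1/m)$. For $\sigma<N$, corollary \ref{nn} then gives
\begin{equation}\label{label}
|\langle y,\xi_2\rangle_m|^2\to\frac{s\chi}{1+(s-1)\chi}\cdot\frac{(\mu^2-2N+1)_+}{\mu(\mu-1)},\qquad \mu=1+2(s-1)\chi .
\end{equation}
This formula shows when dimensionality helps and when it hurts.
\begin{enumerate}
\item {\bf Informative features.} If $s=N$ and $\chi<1$ is fixed, the right-hand side tends to one as $N\to\infty$, in agreement with the experiments of \cite{MT}. The critical strength per feature is $\chi\sim(2N)^{-1/2}$.
\item {\bf Irrelevant features.} The right-hand side vanishes once $N\ge(\mu^2+1)/2$. For two perfectly separating features ($s=2$, $\chi=1$), one, two and three noise features reduce it to $2/3$, $1/3$ and $0$. The slowest non-constant mode of $D_0$, by contrast, remains equal to $y$ for any number of noise features.
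\end{enumerate}

Keeping more neighbors does not remove the threshold. The weights of \cite{MT} are summable, so the ratio $\|v_1\|/a_1$ in the next statement stays bounded away from zero as $n$ grows.

\begin{corollary}
If $c_{l,j}$ does not depend on $l$ and $\sigma\le\sqrt{N-1}\,\|v_1\|/a_1$, then $z_2=r$.
\end{corollary}

\begin{proof}
Let $z>r$, $\kappa=\kappa_1(z)$ and $\omega=z-(N-1)\kappa$. Each vertex $g_1^j$, $j\neq0$, carries a copy of $B_l$ for each $l\ne1$. Eliminating these by a Schur complement gives $\kappa=\langle v_1,(\omega-H)^{-1}v_1\rangle$, where $H$ is the compression of $\lambda(A_1)$ to the vertices $g_1^j$. Here $H$ has nonnegative entries and $\omega>\|H\|$. Differentiating in $z$ gives $-\kappa'\ge\omega'\|v_1\|^2/\omega^2$. Since $\omega'>-(N-1)\kappa'>0$, we get $\omega>\sqrt{N-1}\,\|v_1\|\ge a_1\sigma$.

Now $M(z)=\omega-\kappa-(a_1-\kappa)S$ is affine in $S$. At $S=0$ it equals $1/\langle\delta_e,(z-\lambda(A))^{-1}\delta_e\rangle>0$, and at $S=\sigma$ it is at least $\omega-a_1\sigma>0$. So $M(z)$ is positive on functions of mean zero. On constants it equals $z-a$.
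\end{proof}

\section{Properties of the sorting permutations}\label{sec:proofs}

This section proves theorems \ref{main} and \ref{modes}. After recording the structure of $\pi$, we approximate the sample by a model with finitely many types and count the outliers of that model. We then show that outlying eigenvectors have little mass on small sets, so that the edges rewired by the approximation do not affect the count.

We write $J_\eta$ for the closed $\eta$-neighborhood of $J=[c-\delta,c+\delta]$. For a self-adjoint operator $H$,
\begin{equation}\label{minmax}
\#_JH\ge j\iff \|(H-c)\psi\|\le\delta\|\psi\|\ \hbox{ on some subspace of dimension } j .
\end{equation}
A representation is \emph{tempered} if every $X$ acts in it with norm at most $\|\lambda(X)\|$. A self-adjoint $X$ then has its spectrum in $\Sigma_X$. We use the standard fact that $\ell^2(F/\Lambda)$ is tempered for every amenable subgroup $\Lambda$ \cite[Appendices F, G]{BHV}. In particular, a permutation representation is tempered if each component of its graph has at most one cycle, since its stabilizers are then trivial or cyclic.

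\subsection{Structure of the limit}

Formula (\ref{pi}) makes sense for any orthogonal projections $E_1,\dots,E_N$ on a Hilbert space $\mathcal H$. For a reduced word $w=g_{l_1}^{\pm1}\cdots g_{l_p}^{\pm1}$, put $E_w=E_{l_1}\cdots E_{l_p}$.

\begin{lemma}\label{structure}
\begin{enumerate}
\item The compression of $\pi(w)$ to $\mathcal H\otimes\delta_e$ is $E_w$.
\item The subspace $\mathcal R=\bigoplus_l\ran E_l\otimes\ell^2(B_l)$ carries a multiple of $\lambda$. Its complement is the closed span of the vectors $\pi(w)\,\varphi\otimes\delta_e$.
\item If the $E_l$ have mutually orthogonal ranges, then $\pi$ is tempered.
\item If $\dim\mathcal H<\infty$, then $\pi(w)-I\otimes\lambda(w)$ has finite rank. Its trace $\Phi(w)$ is invariant under conjugation and equals $\Tr E_w$ for cyclically reduced $w\ne e$.
\end{enumerate}
\end{lemma}

\begin{proof}
A component that leaves the root under one letter of a reduced word never returns, which gives 1.

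On $\mathcal R$ the group acts through $\lambda^\circ$, whose graph on $B_l$ is a tree. Also, for $\varphi\in\ker E_l$ and $u\in B_l$,
\begin{equation}\label{cyclic}
\varphi\otimes\delta_u=\pi(u)\,\varphi\otimes\delta_e .
\end{equation}
These two facts give 2.

In case 3, $\mathcal H$ splits into subspaces on which at most one $E_l$ is the identity and the rest vanish. On each, $\pi$ is a multiple of a permutation representation whose only possible cycle is a loop at $e$.

In 4, finite rank holds for the generators and hence for all words, and $\Phi(uw)=\Phi(wu)$ by cyclicity of the trace. For cyclically reduced $w\neq e$, compute $\Phi(w)$ in a basis of vectors $\varphi\otimes\delta_u$ adapted to $\mathcal R$. The diagonal entries of $I\otimes\lambda(w)$ vanish, as do those of $\pi(w)$ on $\mathcal R$. At the vector (\ref{cyclic}), the entry of $\pi(w)$ is $\langle\varphi,E_{w'}\varphi\rangle$, where $w'$ is the reduced form of $u^{-1}wu$. This word begins or ends in $g_l^{\pm1}$, since otherwise $w=uw'u^{-1}$ would be reduced as written and so not cyclically reduced. Hence the entry vanishes, and only the root contributes.
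\end{proof}

\subsection{Finitely many types}

Fix $\epsilon>0$ and divide $[0,1]$ into $Q$ equal bins, so that the cube is divided into cells. For all large $Q$ there is a density $\rho'$, constant on cells, with uniform marginals, rational cell masses and $\|\rho-\rho'\|_{L^2}\le\epsilon$. Indeed, the cell averages of $\rho$ converge in $L^2$, and rational points are dense in the polytope of arrays with uniform marginals.

Let $T$ be a common denominator of the masses, and give a cell of mass $p$ a set of $Tp$ \emph{types}. For each $l$, group the types by the bin of their $l$-th coordinate into $Q$ blocks of $k=T/Q$ types. Let $E'_l$ be the projection of $\mathbb C^T$, with the uniform probability measure, that averages over these blocks. Let $\pi'$ be the corresponding representation (\ref{pi}).

The \emph{typed model} has $d$ vertices of each type. The generator $g_l$ acts by a uniform permutation of the $kd$ vertices of each $l$-block, all these permutations being independent. We denote this representation by $U'$.

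\begin{lemma}\label{approx}
\begin{enumerate}
\item With $d=\lfloor(1-\epsilon)m/T\rfloor$, the typed model can be coupled with the sample so that, w.h.p., its vertices form a subset $V$ of $\{1,\dots,m\}$ and the following holds. For each $l$, all but $10\epsilon m$ indices $i$ lie in $V$, have $x^i$ in the cell of their type, and have the same $g_l$-successor in both models.
\item Given a self-adjoint $X$ and $\eta>0$, for all small $\epsilon$ and whenever $J_\eta\cap\Sigma_X=\emptyset$,
$$\#_J\pi(X)\le\#_{J_\eta}\pi'(X)<\infty,\qquad \#_J\pi'(X)\le\#_{J_\eta}\pi(X).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent pairs $(x^i,\tilde x^i)$ with $\tilde x^i\sim\rho'$ and $\mathbb P(x^i\ne\tilde x^i)\le\epsilon$. Give $i$ a uniformly chosen type of the cell of $\tilde x^i$. The types are independent and uniform, so w.h.p. each occurs at least $d$ times. Let $V$ consist of the first $d$ indices of each type.

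Given the types, the coordinates $\tilde x^i_l$ are independent and uniform in their bins. Sorting each $l$-block of $V$ by $\tilde x_l$ therefore gives independent uniform lists. Cut each list before every left-to-right maximum of the indices and close the pieces into cycles. By Foata's bijection this yields uniform permutations, with $O(\log m)$ pieces on average.

W.h.p. the set $V_0=\{i\in V:x^i=\tilde x^i\}$ omits at most $3\epsilon m$ indices. If $i$ and both of its successors lie in $V_0$, and $i$ does not end a piece, then both successors are the element that follows $i$ in $V_0$. This proves 1.

For 2, let $\mathcal J(u_1,\dots,u_N)=\sum_lu_l(x_l)$, a map from $L^2[0,1]^{\oplus N}$ to $L^2(\rho)$, and let $p_l$ be the coordinate projections of its domain. Then $E_l=\mathcal Jp_l\mathcal J^*$. The operator $\mathcal C=\mathcal J^*\mathcal J$ has identities on its diagonal, and off the diagonal it has the integral operators whose kernels are the two-dimensional marginals of $\rho$. By polar decomposition, $(E_l)_l$ is unitarily equivalent to $(\mathcal C^{1/2}p_l\,\mathcal C^{1/2})_l$, up to summands on which all the projections vanish. The latter operators are norm-continuous functions of $\rho\in L^2$. So, up to tempered summands, $\pi(X)$ is within $\eta$ of its analogue for $\rho'$ when $\epsilon$ is small.

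That analogue agrees with $\pi'(X)$ up to tempered summands. Indeed, the projections of the two models agree on the functions that are constant on cells. On the complement of these functions in $\mathbb C^T$, all $E_l'$ vanish. On their complement in $L^2(\rho')$, the conditional expectations have mutually orthogonal ranges, because the coordinates are independent within each cell. Lemma \ref{structure}(3) applies in both cases.

The two comparisons now follow from (\ref{minmax}). The count is finite because $\pi'(X)$ is a finite-rank perturbation of $I\otimes\lambda(X)$.
\end{proof}

\begin{lemma}\label{local}
Part 1 of theorem \ref{main} holds, and under the hypotheses of part 2, w.h.p. $\#_JU(X)\ge\#_J\pi(X)$. The same is true of $U'$ and $\pi'$ as $d\to\infty$.
\end{lemma}

\begin{proof}
In the typed model, start at a uniform vertex and reveal the path of a reduced word $w$ one edge at a time. Up to an error $O(1/d)$ in total variation, no vertex is repeated and the types form a Markov chain with transitions $E'_{l_1},E'_{l_2},\dots$ The paths from two independent starting points are independent up to the same error. Chebyshev's inequality and lemma \ref{structure}(1) give part 1 for $U'$.

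By lemma \ref{approx}(1), the path of $w$ is the same in both models for all but $O(\epsilon m)$ starting points. This gives $\frac1m\Tr U(w)\to0$ for $w\neq e$. For continuous $\varphi,\psi$, choose $Q$ so large that they oscillate by at most $\epsilon$ on each cell. Then w.h.p. $\langle\varphi,U(w)\psi\rangle_m$ is within $O(\epsilon)$ of $\langle\varphi,E_w\psi\rangle$ computed under $\rho'$. Replacing $\rho'$ by $\rho$ costs another $O(\epsilon)$, since $E_l\psi=\int\psi\rho\prod_{h\ne l}dx_h$ changes by at most $\epsilon\|\psi\|_\infty$ in $L^1$, and conditional expectations contract $L^1$ and $L^\infty$. Let $\epsilon\to0$. Density and the law of large numbers extend the limit to $L^2(\rho)$.

For the lower bound, the eigenvectors of $\pi(X)$ with eigenvalues in $J$ lie in $\mathcal R^\perp$, and the inequality in (\ref{minmax}) is strict on their span. By lemma \ref{structure}(2), we may replace them by nearby finite sums $\sum_w\pi(w)\,\varphi_w\otimes\delta_e$ and keep it strict. Consider the corresponding vectors $\sum_wU(w)\varphi_w$. By part 1, their Gram matrix and that of their images under $U(X)-c$ converge to the ones for $\pi$, so (\ref{minmax}) applies. The argument for $U'$ is identical.
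\end{proof}

The next proof follows the polynomial method of \cite{CGTV}, including its treatment of proper powers, which goes back to Friedman. Haagerup's inequality is used as in \cite{MS}. What yields multiplicities is the identification of the main correction term with the trace $\Phi$.

\begin{lemma}\label{typed}
Part 2 of theorem \ref{main} holds for $U'$ and $\pi'$ as $d\to\infty$.
\end{lemma}

\begin{proof}
We show that, for self-adjoint $Y$ with $\|\lambda(Y)\|\le1$ and smooth $h$ vanishing on $[-2,2]$,
\begin{equation}\label{trace}
\mathbb E\Tr h(U'(Y))\to\Tr h(\pi'(Y)).
\end{equation}
To see that this suffices, take $\eta$ so small that $J_\eta$ misses $\Sigma_X$ and $\#_{J_\eta}\pi'(X)=\#_J\pi'(X)$. Choose a real polynomial $f$ with $f\ge3$ on $J$ and $|f|\le1$ on $[-\|X\|_1,\|X\|_1]\setminus J_\eta$. Apply (\ref{trace}) with $Y=f(X)$ and with $0\le h\le1$ equal to one on $[3,\infty)$. This gives $\limsup\mathbb E\,\#_JU'(X)\le\#_J\pi'(X)$. As the count is a nonnegative integer, the lower bound of lemma \ref{local} forces equality w.h.p.

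\medskip\noindent\emph{Words.} Let $w\ne e$ be cyclically reduced, and let $d\ge|w|$. Classify the closed paths of $w$ by which of their vertices coincide and by the types of those vertices. Each class is a graph $\Gamma$ with $v_\tau$ vertices of type $\tau$ and $b_{l,B}$ edges of color $l$ in the block $B$. With $(d)_j$ denoting the falling factorial,
\begin{equation}\label{words}
\mathbb E\Tr U'(w)=\sum_\Gamma\frac{\prod_\tau(d)_{v_\tau}}{\prod_{l,B}(kd)_{b_{l,B}}}.
\end{equation}
All degrees in $\Gamma$ are at least two. So $\Gamma$ has at least as many edges as vertices, with equality only if it is a cycle spelling a word $u$ with $w=u^j$. Summing over the types on such a cycle gives $\Tr E'_u\in[0,T]$ in the limit. By lemma \ref{structure}(4), for every $w\ne e$,
$$\mathbb E\Tr U'(w)\to\Phi(w)+\Psi(w),$$
where $\Psi$ is supported on proper powers and $0\le\Psi(w)\le T|w|$. Put $\Psi(e)=\Phi(e)=0$ and extend both linearly.

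\medskip\noindent\emph{Smooth functions.} Let $h$ be a polynomial of degree at most $q\ge1$, and let $\|h\|$ be its maximum modulus on $[-\|Y\|_1,\|Y\|_1]$. Constants $C$ do not depend on $h$, $q$ or $d$. If the words in $Y$ have length at most $\ell$, then (\ref{words}) gives, for $d\ge\ell q$,
$$\frac1d\,\mathbb E\Tr h(U'(Y))=\frac{f_h(1/d)}{g(1/d)},\qquad g(x)=\prod_{i<\ell q}(1-ix/k)^{NQ},$$
with $f_h$ a polynomial of degree at most $Cq$. Take $d_0=C_1q^2$ with $C_1$ a large integer. On $[0,1/d_0]$ we have $\frac12\le g\le1$, $|g'|\le Cq^2$ and $|g''|\le Cq^4$. Every point of this interval is within $d_0^{-2}$ of some $1/d$ with $d\ge d_0$, where $|f_h|\le T\|h\|$.

Markov's inequality on this interval reads $\|f_h'\|_\infty\le2d_0(\deg f_h)^2\|f_h\|_\infty$. For large $C_1$ it gives first $\|f_h\|_\infty\le2T\|h\|$, and then $\|f_h'\|_\infty\le Cq^4\|h\|$ and $\|f_h''\|_\infty\le Cq^8\|h\|$. Hence
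$$\mathcal N(h)=(f_h/g)'(0)=(\Phi+\Psi)(h(Y))$$
satisfies $|\mathcal N(h)|\le Cq^4\|h\|$, and Taylor's theorem gives
$$\big|\mathbb E\Tr h(U'(Y))-Td\,\langle\delta_e,h(\lambda(Y))\delta_e\rangle-\mathcal N(h)\big|\le Cq^8\|h\|/d .$$
For $d<d_0$ this bound follows by estimating the three terms separately.

The Chebyshev coefficients of a smooth function decay faster than any power. So $\mathcal N$ extends to a compactly supported distribution, and the error remains $O(1/d)$ for each smooth $h$. The operator $h(\pi'(Y))-I\otimes h(\lambda(Y))$ has rank at most $Cq$ and norm at most $2\|h\|$, so its Chebyshev expansion converges in trace norm. Thus the $\Phi$ part of $\mathcal N(h)$ is the trace of this operator for all smooth $h$. For $h$ as in (\ref{trace}), it equals $\Tr h(\pi'(Y))$.

\medskip\noindent\emph{Proper powers.} It remains to show that the $\Psi$ part is supported in $[-1,1]$. A compactly supported distribution with moments $m_p$ has this property if $\limsup|m_p|^{1/p}\le1$ \cite[Lemma 4.9]{CGTV}.

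Let $W_0,W\in\mathbb C[F]$ have nonnegative coefficients and be supported in a ball about $e$. Let $\Omega$ be the sum of the words in that ball, and put $W_{[p]}=\Omega W^p\Omega$, so that $\|W_{[p]}\|_2\le C\|\lambda(W)\|^p$. A proper power has a reduced form $w=su^js^{-1}$ with $j\ge2$. A walk from $e$ to $w$ with steps in the ball passes, in order, within one radius of $s$, $su$, $su^2$ and $su^j$. Therefore
$$(W_0W^p)(w)\le C\!\!\sum_{p_1+\dots+p_5=p}\!\!W_{[p_1]}(s)\,W_{[p_2]}(u)\,W_{[p_3]}(u)\,W_{[p_4]}(u^{j-2})\,W_{[p_5]}(s^{-1}).$$
Bound the fourth factor by its $\ell^2$ norm, and sum over $s$ and over $u$ by Cauchy--Schwarz. Since $j\le|w|\le Cp$, we obtain $\Psi(W_0W^p)\le Cp^6\|\lambda(W)\|^p$.

Now fix $i\ge1$. Take for $W$ the coefficientwise modulus of $Y^i$, and for $W_0$ that of $Y^{i'}$ with $0\le i'<i$. Haagerup's inequality \cite{Ha} states that $\|\lambda(W)\|\le(R+1)^{3/2}\|W\|_2$ when $W$ is supported in the ball of radius $R$. Here $\|W\|_2=\|Y^i\|_2\le1$, so
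$$\limsup_{p\to\infty}|\Psi(Y^p)|^{1/p}\le(\ell i+1)^{3/(2i)} .$$
Letting $i\to\infty$ completes the proof.
\end{proof}

\subsection{Small sets}

Let $\mathcal G$ be the multigraph on the sample with the edges $(i,i\cdot g_l)$. We first check that it shares the classical sparsity of small sets in random regular graphs.

\begin{lemma}\label{sparse}
For each integer $b\ge1$ there is $\epsilon_1>0$ such that, w.h.p., every set of $s\le\epsilon_1m$ vertices of $\mathcal G$ spans at most $(1+1/b)s$ edges.
\end{lemma}

\begin{proof}
Define the length of the edge $(i,i\cdot g_l)$ as $x_l^{i\cdot g_l}-x_l^i$ modulo one. For each $l$, these lengths are distributed as $\theta_i/\sum_j\theta_j$, with the $\theta_i$ independent standard exponentials. W.h.p. $\sum\theta_i\ge m/2$ and $\sum\exp(\theta_i/2)\le3m$. By Jensen's inequality, any $s$ of the $\theta_i$ then add up to at most $2s\log(3m/s)$. So w.h.p., for all $s$, the edges spanned by any $s$ vertices have total length at most
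$$L_s=4N\,\frac sm\,\log\frac{3m}s .$$

Let $p=\lfloor(1+1/b)s\rfloor+1$. There are at most $(3m/s)^s\,2^{Ns}s^p$ ways to choose $s<m$ vertices and $p$ colored edges among them so that the edges of each color form disjoint directed paths. For independent uniform points of the cube, the corresponding $p$ differences modulo one are independent and uniform. They add up to at most $L_s$ with probability at most $L_s^p/p!\le(3L_s/s)^p$. Under $\rho$, this bound is multiplied by at most $C_\rho^s$.

If $\epsilon_1$ is small enough that $3L_s<1$, the probability of a violating set is therefore at most
$$o(1)+\sum_{1\le s\le\epsilon_1m}\left[C\Big(\frac sm\Big)^{1/b}\log^2\frac{3m}s\right]^s .$$
For small $\epsilon_1$ each bracket is at most $1/2$, and for fixed $s$ it tends to zero. The sum vanishes by dominated convergence.
\end{proof}

\begin{lemma}\label{small}
For $Y\in\mathbb C[F]$ and $\theta>0$ there is $\epsilon_0>0$ such that, w.h.p.,
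$$\|1_{\mathcal S}\,U(Y)\,1_{\mathcal S}\|\le\|\lambda(Y)\|+\theta\quad\hbox{for all sets $\mathcal S$ with } |\mathcal S|\le\epsilon_0m .$$
\end{lemma}

\begin{proof}
Let the words in $Y$ have length at most $\ell$. Choose $b$ with $\ell\|Y\|_1\le(b+1)\theta$, and put $\epsilon_0=(2N+1)^{-\ell}\epsilon_1$. Let $\mathcal G'$ be the subgraph induced on the $\ell$-neighborhood of $\mathcal S$. Lemma \ref{sparse} applies to all its vertex subsets.

By Hall's theorem, $b$ copies of each edge of $\mathcal G'$ can be assigned to endpoints of that edge so that no vertex receives more than $b+1$ copies. This assignment is a bipartite multigraph of degree at most $b+1$ between edges and vertices. By K\"onig's edge-coloring theorem it splits into $b+1$ matchings. These give edge sets $\mathcal F_0,\dots,\mathcal F_b$, and each edge of $\mathcal G'$ is missing from exactly one of them. Within each $\mathcal F_j$ the edges are assigned to distinct endpoints, so every component has at most one cycle.

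Complete $\mathcal F_j$, on the vertices of $\mathcal G'$, to a permutation action of $F$ by attaching an infinite tree at every missing half-edge. The resulting representation $U_j$ is tempered. A reduced path from $\mathcal S$ of length at most $\ell$ either stays in $\mathcal F_j$, and then agrees with the path in $\mathcal G$, or enters a tree and never returns. The second case occurs for at most $\ell$ values of $j$. Hence
$$1_{\mathcal S}U(Y)1_{\mathcal S}-\frac1{b+1}\sum_j1_{\mathcal S}U_j(Y)1_{\mathcal S}=\sum_wY(w)\,\Delta_w1_{\mathcal S}U(w)1_{\mathcal S},$$
where each $\Delta_w$ is diagonal with entries in $[0,\ell/(b+1)]$. The right-hand side has norm at most $\theta$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of theorem \ref{main}]
By lemmas \ref{approx} and \ref{local}, only the upper bound on $\#_JU(X)$ remains. Choose $\eta$ so that $J_{3\eta}$ misses $\Sigma_X$ and $\#_{J_{3\eta}}\pi(X)=\#_J\pi(X)$. Let $\Pi$ be the spectral projection of $U(X)$ onto $J$.

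Given $\theta>0$, take a real polynomial $f$ with $f\ge1$ on $J$ and $|f|\le\theta$ on $\Sigma_X$. Then $\Pi\le U(f(X)^2)$. Lemma \ref{small}, with tolerance $\theta^2$, provides $\epsilon_0$ such that w.h.p.
\begin{equation}\label{deloc}
\|1_{\mathcal S}\Pi\|^2=\|1_{\mathcal S}\Pi1_{\mathcal S}\|\le2\theta^2\quad\hbox{whenever }|\mathcal S|\le\epsilon_0m .
\end{equation}

Now couple the sample with a typed model as in lemma \ref{approx}, and extend $U'(X)-c$ by zero outside $V$. W.h.p. it differs from $U(X)-c$ only on $\mathcal S\times\mathcal S$, for a set $\mathcal S$ that contains the complement of $V$ and has at most $C_X\epsilon m$ elements. Here $C_X$ depends only on $X$ and $N$. Take $\epsilon\le\epsilon_0/C_X$, small enough also for lemma \ref{approx}(2). For a unit vector $\psi\in\ran\Pi$, (\ref{deloc}) gives
$$\|1_V\psi\|\ge1-2\theta,\qquad \|(U'(X)-c)1_V\psi\|\le\delta+4(\|X\|_1+|c|)\,\theta .$$
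If $\theta$ was chosen small enough in terms of $X$, $J$ and $\eta$, we conclude that w.h.p.
$$\#_JU(X)\le\#_{J_\eta}U'(X)\le\#_{J_{2\eta}}\pi'(X)\le\#_{J_{3\eta}}\pi(X)=\#_J\pi(X).$$
The first inequality is (\ref{minmax}). The second is lemma \ref{typed}, applied to an interval between $J_\eta$ and $J_{2\eta}$ whose endpoints are not eigenvalues. The third is lemma \ref{approx}(2).
\end{proof}

\begin{proof}[Proof of theorem \ref{modes}]
By theorem \ref{main}(1), the spectral measure of $U(A)$ at $\psi$ converges weakly to that of $\pi(A)$ at $\psi\otimes\delta_e$. By lemma \ref{structure}(2) we may work in $\mathcal R^\perp$. A vector there has a root component $u\in L^2(\rho)$ and components $h_l\in\ker E_l\otimes\ell^2(B_l)$, and $\pi(A)$ acts by
\begin{equation}\label{blocks}
u\mapsto\sum_l\big(a_lE_lu+\langle v_l,h_l\rangle\big),\qquad h_l\mapsto(I-E_l)u\otimes v_l+A^{(l)}h_l ,
\end{equation}
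where $v_l$ is paired with the second factor of $h_l$.

Along the flow of $\pi(A)-a$ from $\psi\otimes\delta_e$, Duhamel's formula gives
$$h_l(t)=\int_0^t(I-E_l)u(s)\otimes e^{(t-s)(A^{(l)}-a)}v_l\,ds .$$
Substituting this into the equation for the root yields (\ref{memory}), which proves 1.

Let $|z|>r$. Since $\|A^{(l)}\|\le r$, (\ref{blocks}) shows that the eigenvectors with eigenvalue $z$ are given by
$$u\in\ker M(z),\qquad h_l=(I-E_l)u\otimes(z-A^{(l)})^{-1}v_l .$$
Their squared norm is $\|u\|^2-\sum_l\kappa_l'(z)\|(I-E_l)u\|^2=\langle u,M'(z)u\rangle$. Statements 2 and 3 now follow from theorem \ref{main}, whose first part also places a positive fraction of the eigenvalues in every neighborhood of $r$.

For 4, it suffices to show that the limiting spectral measure has no atom at $r$, that is, that every eigenvector with eigenvalue $r$ has $u=0$. Suppose that $(I-E_l)u\ne0$ for some $l$. Then (\ref{blocks}) places $v_l$ in the range of $r-A^{(l)}$, so $(z-A^{(l)})^{-1}v_l$ stays bounded as $z\downarrow r$. This vector is the restriction to $B_l$ of
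$$\gamma_z=\frac{(z-\lambda(A))^{-1}\delta_e}{G(z)},\qquad G(z)=\langle\delta_e,(z-\lambda(A))^{-1}\delta_e\rangle .$$
For $w\notin B_l$, every walk of $\lambda(A)$ from $e$ to $wg_l$ visits $g_l$. So $\gamma_z(wg_l)=\gamma_z(w)\gamma_z(g_l)$, and $\gamma_z(g_l)\ge c_{l,1}/z$. It follows that the full norm $\|\gamma_z\|^2=-G'(z)/G(z)^2$ stays bounded.

However, by Lalley's theorem \cite{La}, the return probabilities of a lazy, irreducible, finitely supported walk on $F$ are asymptotic to $C\varrho^pp^{-3/2}$, where $\varrho$ is its spectral radius. Applied to $(A+a)/(2a)$, this shows that $G(r+)$ is finite and $G'(r+)=-\infty$, a contradiction. Thus $E_lu=u$ for all $l$. Then $u\otimes\delta_e$ belongs to the eigenvalue $a\ne r$, so it is orthogonal to the eigenvector under consideration, and $u=0$.
\end{proof}

\section{Summary}

The permutations that sort the features of a sample converge strongly to the representation (\ref{pi}), which is built from the conditional expectations $E_l$, and their outliers converge with multiplicities. For the multi-diffusive operator this gives the evolution (\ref{memory}), whose memory records the return of the walk to samples it has already visited, and it characterizes the slow modes through the operator (\ref{M}).

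Each added network contributes its share of signal, and it also widens a bulk of eigenvalues unrelated to the data. With equal weights, an informative mode leaves this bulk only if $\sigma$ is at least of order $\sqrt N$. Corollary \ref{nn} and formula (\ref{label}) give the exact threshold and accuracy for nearest neighbors.

These results concern the linear operator built on rank distances, and hence the modes that dynamical clustering amplifies first. They do not determine the final assignment reached by the nonlinear flow, and they do not cover the random weights produced by unranked distances.

\begin{thebibliography}{99}

\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).

\bibitem{BHV} B. Bekka, P. de la Harpe and A. Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

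\bibitem{BC} C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190 (2019).

\bibitem{Bo} M. Bo\.zejko. Positive-definite kernels, length functions on groups and a noncommutative von Neumann inequality. \emph{Studia Math.} 95 (1989).

\bibitem{Ch} S. Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116 (2021).

\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

\bibitem{Fr} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008).

\bibitem{Ha} U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50 (1979).

\bibitem{KK} T. Kawamoto and Y. Kabashima. Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors. arXiv:1502.06775.

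\bibitem{Ke} H. Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92 (1959).

\bibitem{KL} D. G. Korssjoen, B. Li, S. Steinerberger, R. Tripathi and R. Zhang. Finding structure in sequences of real numbers via graph theory: a problem list. arXiv:2012.04625.

\bibitem{La} S. P. Lalley. Finite range random walk on free groups and homogeneous trees. \emph{Ann. Probab.} 21 (1993).

\bibitem{MS} M. Magee and M. de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626.

\bibitem{MT} P. A. Milewski and E. G. Tabak. Dynamical clustering and its limiting differential equations. arXiv:2609.11608.

\bibitem{PV} M. Pimsner and D. Voiculescu. $K$-groups of reduced crossed products by free groups. \emph{J. Operator Theory} 8 (1982).

\bibitem{St} S. Steinerberger. Using expander graphs to test whether samples are i.i.d. arXiv:2008.01153.

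\bibitem{DRBM} Strong convergence of the degree regular block model by the polynomial method. Preprint, arXiv:2612.17118.

\end{thebibliography}

\end{document}
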